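\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\imp}{\supset}
\newcommand{\defn}{\stackrel{\scriptscriptstyle\Delta}{=}}
\newcommand{\ind}{\stackrel{\scriptscriptstyle\mu}{=}}
\newcommand{\lvl}{\mathrm{lvl}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\LDIN}{\texorpdfstring{\ensuremath{\mathrm{LD}^{\mu\nabla}}}{LD}\xspace}
\newcommand{\LDINinf}{\texorpdfstring{\ensuremath{\mathrm{LD}^{\mu\nabla}_\infty}}{LD-infinity}\xspace}
\newcommand{\Ax}{\ensuremath{\textsc{Ax}}\xspace}
\newcommand{\wL}{\ensuremath{\mathrm{w}\mc L}\xspace}
\newcommand{\cL}{\ensuremath{\mathrm{c}\mc L}\xspace}
\newcommand{\cut}{\ensuremath{\mathit{mc}}\xspace}
\newcommand{\AndL}{\ensuremath{{\textstyle\bigwedge}\mc L}\xspace}
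\newcommand{\AndR}{\ensuremath{{\textstyle\bigwedge}\mc R}\xspace}
\newcommand{\OrL}{\ensuremath{{\textstyle\bigvee}\mc L}\xspace}
\newcommand{\OrR}{\ensuremath{{\textstyle\bigvee}\mc R}\xspace}
\newcommand{\impL}{\ensuremath{{\imp}\mc L}\xspace}
\newcommand{\impR}{\ensuremath{{\imp}\mc R}\xspace}
\newcommand{\impF}{\ensuremath{{\imp}\mc F}\xspace}
\newcommand{\muL}{\ensuremath{\mu\mc L}\xspace}
\newcommand{\case}[1]{\par\smallskip\noindent\emph{#1.}\ }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Cut admissibility without cut reductions\\ for a weakly stratified ground logic of definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a logic of definitions, predicates receive their meaning from recursive clauses, and a stratification condition excludes vicious circles. Guermond has shown that cut is admissible in \LDINinf, a ground, infinitary sequent calculus with weakly stratified definitions, strictly stratified inductive definitions, and the nabla quantifier. His proof specifies a system of cut reductions and shows by a reducibility argument that they terminate. We give a short proof of the same theorem which uses no reductions. Replacing one rule of the cut-free calculus, the right rule for implication, yields a forcing relation between contexts and formulas. Three lemmas show that the calculus with cut is sound for this relation, and that whatever is forced has a cut-free derivation. We also recover the consistency of the finitary logic \LDIN, under the same stratification conditions and with inductive invariants free of nominal constants.
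\end{abstract}

\section{Introduction}

Logics of definitions extend the intuitionistic sequent calculus with rules that unfold an atomic formula according to a fixed set of clauses \cite{MDM00}. One of them, the logic $\mc G$ \cite{GMN11}, is the basis of the Abella proof assistant. Not every set of clauses can be admitted: from $p\defn p\imp\bot$ one derives $\bot$ with a single cut. The usual remedy assigns a level to each predicate, and asks that a predicate used to the left of an implication have a lower level than the one being defined. This also rejects harmless definitions, such as
\[
\mathit{ev}\ z\defn\top\qquad\qquad \mathit{ev}\ (s\ X)\defn \mathit{ev}\ X\imp\bot,
\]
and, more seriously, logical relations defined by recursion on types. Tiu \cite{Tiu12} admitted these by letting the level of a ground atom depend on its arguments. The resulting condition is called \emph{weak stratification}.

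Guermond \cite{Gu26} combined weakly stratified definitions with strictly stratified inductive definitions and the $\nabla$ quantifier of \cite{MT05}, in a logic called \LDIN. The fragment without $\nabla$ is treated by Guermond and Nadathur \cite{GN25}. The main theorem of \cite{Gu26} says that cut is admissible in a ground version \LDINinf of this logic, and consistency is deduced from it. The proof follows the reducibility method of \cite{ML71,MDM00,MT04,Tiu12}. It defines a reduction relation on derivations with more than twenty cases, and then the classes of normalizable and of reducible derivations. It checks how renaming and the unfolding of inductive definitions interact with reduction. Finally it goes through the reductions again, under four nested inductions.

Our contribution is a proof of this theorem which needs none of that apparatus. We keep the cut-free calculus, treat its minor premises as side conditions, and change only the right rule for implication: a context $\Gamma$ is to force $A\imp D$ when $\Gamma,\Delta$ forces $D$ for every $\Delta$ that forces $A$. Weak stratification makes this a legitimate recursive definition. Call a sequent valid if every context that forces its assumptions forces its consequent. Cut preserves validity because entailment is transitive, and the right rules do so almost by definition. What remains is one induction for the left rule of inductive predicates, and one for all other left introduction rules together. The plan is the familiar one of semantic cut elimination \cite{Ma91,Ok02,HL09}, joined with Martin-L\"of's recursion on levels \cite{ML71}. The proof relies on no outside result. It gives the theorem in full, but says nothing about the termination of the particular reductions of \cite{Gu26}.

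Section~\ref{sec:logic} presents \LDINinf, and Section~\ref{sec:cutelim} contains the whole proof of cut admissibility. Section~\ref{sec:applications} deduces the consistency of both logics, using a grounding lemma proved in Appendix~\ref{app:grounding}. Section~\ref{sec:related} discusses related work and the origin of the ideas used.

\section{The ground logic \LDINinf}
\label{sec:logic}

\subsection{Syntax}

Terms are simply typed $\lambda$-terms modulo $\alpha\beta\eta$-equality, represented by their normal forms. \emph{Formulas} are the terms of type $o$. A type is \emph{first-order} if it does not contain $o$. The logical constants are $\top,\bot,\wedge,\vee,\imp$ and the quantifiers $\forall,\exists,\nabla$ over first-order types. Every other constant either has a first-order type or is a \emph{predicate}, of type $\alpha_1\to\dots\to\alpha_k\to o$ with all $\alpha_i$ first-order. An \emph{atom} is a formula $p\ \vec t$ with $p$ a predicate. Terms of first-order type thus contain neither predicates nor logical constants.

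Each first-order type has a countably infinite supply of special constants, the \emph{nominals}. We write $\supp(F)$ for the set of nominals occurring in $F$. A \emph{permutation} $\pi$ is a type-preserving bijection on nominals that moves finitely many of them, and $F\pi$ is called a \emph{variant} of $F$. A term is \emph{ground} if it has no free variables; it may contain nominals. A \emph{context} is a finite multiset of ground formulas. A \emph{sequent} $\Gamma\vdash C$ consists of a context and a ground formula, its \emph{consequent}.

\subsection{Definitions and stratification}

A predicate is either \emph{defined}, or \emph{inductive}, or neither, and we use the same words for its atoms. The defined predicates are governed by a set $\mc D$ of clauses $H\defn B$. Here $H$ is a defined atom which is a higher-order pattern, and $B$ is a formula whose free variables occur in $H$. The set $\mc I$ contains one clause $p\ \vec x\ind B\ p\ \vec x$ for each inductive predicate $p$, where $B$ is a ground term in which $p$ does not occur. No clause contains nominals. Mutual recursion is allowed, also between $\mc D$ and $\mc I$.

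Each ground atom is given an ordinal, its \emph{level}. Levels extend to ground formulas by
\begin{align*}
&\lvl(\top)=\lvl(\bot)=0, &&\lvl(A\wedge D)=\lvl(A\vee D)=\max(\lvl(A),\lvl(D)),\\
&\lvl(A\imp D)=\max(\lvl(A)+1,\lvl(D)), &&\lvl(\forall x.A)=\lvl(\exists x.A)=\sup\nolimits_{t\text{ ground}}\lvl(A[t/x]),
\end{align*}
and $\lvl(\nabla x.A)=\lvl(A[n/x])$ for any nominal $n\notin\supp(A)$. The last equation requires that replacing a nominal by a fresh one preserve the level. Hence variants have equal levels.

The set $\mc D$ is \emph{weakly stratified} if $\lvl(B\rho)\le\lvl(H\rho)$ for every clause $H\defn B$ and every substitution $\rho$ of ground terms for its variables. The set $\mc I$ is \emph{strictly stratified} if, for every clause $p\ \vec x\ind B\ p\ \vec x$, all ground atoms $p\ \vec t$ have the same level $\lambda_p$, and $\lvl(B\ p\ \vec t)\le\lambda_p$ for all ground $\vec t$. We assume both conditions throughout.

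\subsection{Inference rules}

Most rules of the logic have one of four shapes. To exhibit them, we give certain ground formulas $A$ a \emph{kind} and a set $\comp(A)$ of \emph{components}. In the table, $t$ and $\rho$ are ground.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
kind & formula & components\\\hline
conjunctive & $\top$;\quad $A_1\wedge A_2$;\quad $\forall x.D$ & none;\quad $A_1,A_2$;\quad all $D[t/x]$\\
disjunctive & $\bot$;\quad $A_1\vee A_2$;\quad $\exists x.D$ & none;\quad $A_1,A_2$;\quad all $D[t/x]$\\
disjunctive & a defined atom $A$ & all $B\rho$ with $H\defn B$ in $\mc D$ and $H\rho=A$\\
generic & $\nabla x.D$ & all $D[n/x]$ with $n$ a nominal not in $\supp(D)$\\
inductive & $p\ \vec t$, where $p\ \vec x\ind B\ p\ \vec x$ & $B\ p\ \vec t$
\end{tabular}
\end{center}

\begin{figure}[ht]
\begin{gather*}
\frac{}{A\vdash A\pi}\ \Ax\ \ (A\text{ an atom})\qquad
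\frac{\Gamma\vdash C}{\Gamma,A\vdash C}\ \wL\qquad
\frac{\Gamma,A,A\vdash C}{\Gamma,A\vdash C}\ \cL\\[1.5ex]
\frac{\Delta_1\vdash A_1\quad\cdots\quad\Delta_k\vdash A_k\qquad\Gamma,A_1,\dots,A_k\vdash C}{\Gamma,\Delta_1,\dots,\Delta_k\vdash C}\ \cut\ \ (k\ge0)\\[1.5ex]
\frac{\Gamma,A'\vdash C}{\Gamma,A\vdash C}\ \AndL\ \ (A\text{ conjunctive or generic})\qquad
\frac{\{\Gamma\vdash A'\}_{A'\in\comp(A)}}{\Gamma\vdash A}\ \AndR\ \ (A\text{ conjunctive})\\[1.5ex]
\frac{\{\Gamma,A'\vdash C\}_{A'\in\comp(A)}}{\Gamma,A\vdash C}\ \OrL\ \ (A\text{ disjunctive})\qquad
\frac{\Gamma\vdash A'}{\Gamma\vdash A}\ \OrR\ \ \Bigl(\begin{array}{@{}l@{}}A\text{ disjunctive,}\\ \text{generic or inductive}\end{array}\Bigr)\\[1.5ex]
\frac{\Gamma\vdash A\qquad\Gamma,D\vdash C}{\Gamma,A\imp D\vdash C}\ \impL\qquad
\frac{\Gamma,A\vdash D}{\Gamma\vdash A\imp D}\ \impR\\[1.5ex]
\frac{\{B\ S\ \vec u\vdash S\ \vec u\}_{\vec u\text{ ground}}\qquad\Gamma,S\ \vec t\vdash C}{\Gamma,p\ \vec t\vdash C}\ \muL\ \ (p\ \vec x\ind B\ p\ \vec x\text{ in }\mc I)
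\end{gather*}
\caption{The rules of \LDINinf. In \AndL and \OrR, $A'$ is any one component of $A$. In \muL, the \emph{invariant} $S$ is a ground term of the same type as $p$.}
\label{fig:rules}
\end{figure}

\begin{definition}[The logic \LDINinf]
A \emph{derivation} is a well-founded tree built with the rules of Figure~\ref{fig:rules}. It is \emph{cut-free} if it does not use \cut.
\end{definition}

These are the rules of \cite{Gu26}, grouped by shape. The scheme \AndL stands for the left rules of $\wedge,\forall,\nabla$, and \AndR for the right rules of $\top,\wedge,\forall$. The scheme \OrL stands for the left rules of $\bot,\vee,\exists$ and the definition rule $\Delta\mc L$. The scheme \OrR stands for the right rules of $\vee,\exists,\nabla$ and the rules $\Delta\mc R$ and $\mu\mc R$.

By a \emph{left rule} we mean one of \wL, \cL, \AndL, \OrL, \impL and \muL. The premise $\Gamma\vdash A$ of \impL and the premises $B\ S\ \vec u\vdash S\ \vec u$ of \muL are \emph{minor}, and the other premises of left rules are \emph{major}. Three observations are immediate.
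\begin{enumerate}
\item[(O1)] The components of a formula have at most its level; for atoms, this is stratification. Moreover $\lvl(D)\le\lvl(A\imp D)$ and $\lvl(A)<\lvl(A\imp D)$.
\item[(O2)] Since clauses contain no nominals, $\comp(A\pi)=\{A'\pi\mid A'\in\comp(A)\}$. The components of a generic formula are variants of one another.
\item[(O3)] An instance of a left rule remains one if, in its conclusion and major premises, we replace the consequent by another formula and add a fixed context $\Delta$. The minor premises stay the same, except that the one of \impL is weakened by $\Delta$.
\end{enumerate}

\begin{remark}
We have made explicit some conventions on which the renaming and unfolding lemmas of \cite{Gu26} rely. Predicates do not occur inside terms of first-order type, inductive clauses contain no nominals, and $\pi$ in \Ax is arbitrary. The side condition printed there for \Ax only lets $\pi$ permute $\supp(A)$, but it must be read in the wider way: a cut on $\nabla x.q\ x$ derives $q\ m\vdash q\ n$ for any nominals $m,n$ of the type of $x$. Section~\ref{sec:cutelim} applies whether or not invariants are permitted to contain nominals.
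\end{remark}

\section{Cut elimination for \LDINinf}
\label{sec:cutelim}

\subsection{Forcing}

\begin{definition}[forcing]
We say that $\Gamma$ \emph{forces} $C$, written $\Gamma\Vdash C$, if $\Gamma\vdash C$ is the root of a \emph{forcing derivation}. This is a well-founded tree built with
\begin{enumerate}
\item the rule \Ax;
\item the left rules, where only the major premises belong to the tree, and the minor premises are required to have cut-free derivations in \LDINinf;
\item the right rules \AndR and \OrR, and in place of \impR the right rule
\[
\frac{\{\Gamma,\Delta\vdash D\}_{\Delta\,\Vdash\,A}}{\Gamma\vdash A\imp D}\ \impF,
\]
which has one premise for each context $\Delta$ that forces $A$.
\end{enumerate}
\end{definition}

This is a definition by recursion on $\lvl(C)$. Indeed, by (O1) the levels of consequents do not increase as we go up the tree. So every instance of \impF above $\Gamma\vdash C$ refers to the forcing of a formula $A$ with $\lvl(A)<\lvl(C)$, which has already been defined. By construction, $\Vdash$ is closed under the listed rules, weakening and contraction among them.

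\begin{lemma}[Forcing lemma]
\label{lem:forcing}
For every ground formula $C$, context $\Gamma$ and permutation $\pi$:
\begin{enumerate}
\item[(a)] if $\Gamma\Vdash C$, then $\Gamma\Vdash C\pi$;
\item[(b)] if $\Gamma\Vdash C$, then $\Gamma\vdash C$ has a cut-free derivation;
\item[(c)] $C\Vdash C$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove the three claims for all $C$ of level at most $\lambda$, by induction on $\lambda$. By (O1), we may then use all of them for the antecedent $A$ of any implication of level at most $\lambda$.

(a) By induction on the forcing derivation. Applying $\pi$ to the consequents turns each rule instance into an instance of the same rule. This is clear for \Ax, and it follows from (O3) for the left rules and from (O2) for \AndR and \OrR. For \impF it holds because the same contexts force $A$ and $A\pi$, by (a) for these two formulas.

(b) By induction on the forcing derivation. Only \impF is not a rule of the cut-free calculus. Since $A\Vdash A$, one of its premises is $\Gamma,A\vdash D$. This has a cut-free derivation by the induction hypothesis, and we apply \impR.

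(c) By induction on the number of logical constants in $C$. For an atom, use \Ax. If $C$ is neither an atom nor an implication, we have $C'\Vdash C'$ for each component $C'$. For conjunctive $C$, apply \AndL to each of these and then \AndR. For disjunctive $C$, apply \OrR to each and then \OrL. For generic $C$, apply \AndL and \OrR to one of them. Finally let $C=A\imp D$, and suppose $\Delta\Vdash A$. Then $\Delta\vdash A$ has a cut-free derivation by (b), and $\Delta,D\Vdash D$ by the induction hypothesis and weakening. So \impL gives $\Delta,C\Vdash D$. As $\Delta$ was arbitrary, \impF gives $C\Vdash C$.
\end{proof}

\begin{definition}[validity]
A context $\Delta$ forces a context $\Gamma$ if it forces every member of $\Gamma$. The sequent $\Gamma\vdash C$ is \emph{valid} if every context that forces $\Gamma$ forces $C$.
\end{definition}

By Lemma~\ref{lem:forcing}(a), validity is unaffected when any formula of a sequent is replaced by a variant. By (a) and (c), we always have $C\pi\Vdash C$.

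\subsection{Soundness}

We first show that forcing interprets an inductive predicate as a least fixed point.

\begin{lemma}[Induction lemma]
\label{lem:induction}
Let $p\ \vec x\ind B\ p\ \vec x$ be in $\mc I$. Call an invariant $S$ \emph{good} if $B\ S\ \vec u\vdash S\ \vec u$ is valid for all ground $\vec u$. If $S$ is good, then $p\ \vec t\vdash S\ \vec t$ is valid for all ground $\vec t$.
\end{lemma}
\begin{proof}
Variants of good invariants are good, because $(B\ S\ \vec u)\pi=B\ (S\pi)\ (\vec u\pi)$. Write $F^S$ for the result of substituting $S$ for $p$ in $F$. We prove the following claim, whose case $F=p\ \vec t$ is the lemma:
\[
\text{if $\Theta\Vdash F$ and $\lvl(F)\le\lambda_p$, then $\Theta\Vdash F^S$ for every good $S$.}
\]
The proof is by induction on the forcing derivation; by (O1), the bound on the level passes to the premises. If $p$ does not occur in $F$ there is nothing to prove. So we may assume that $F$ is either an atom $p\ \vec u$ or not an atom, and we consider the last rule.

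\case{A left rule} Apply the induction hypothesis to the major premises, and then the same rule, by (O3).

\case{The rule \Ax} Here $F=p\ \vec u$, and $\Theta$ consists of a variant $p\ (\vec u\pi)$. Put $S'=S\pi$. For all ground $\vec v$, the formula $B\ S'\ \vec v$ forces itself, and hence forces $S'\ \vec v$, since $S'$ is good. By Lemma~\ref{lem:forcing}(b), each sequent $B\ S'\ \vec v\vdash S'\ \vec v$ has a cut-free derivation. We may therefore apply \muL with invariant $S'$ to $(S\ \vec u)\pi\Vdash S\ \vec u$, and we obtain $p\ (\vec u\pi)\Vdash S\ \vec u$.

\case{The right rule for $F=p\ \vec u$} The induction hypothesis gives $\Theta\Vdash B\ S\ \vec u$. Since $S$ is good, $\Theta\Vdash S\ \vec u$.

\case{A right rule for $\wedge$, $\vee$, $\forall$ or $\exists$} The components of $F^S$ are the formulas $G^S$ with $G\in\comp(F)$. Apply the induction hypothesis and the same rule.

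\case{The rule \impF, with $F=A\imp D$} All ground atoms of $p$ have level $\lambda_p$, so by the definition of levels every ground formula containing $p$ has level at least $\lambda_p$. As $\lvl(A)<\lambda_p$, the predicate $p$ does not occur in $A$, and $F^S=A\imp D^S$. Apply the induction hypothesis to each premise, and then \impF.

\case{The right rule for $F=\nabla x.G$} The premise gives $\Theta\Vdash G[n/x]$ with $n\notin\supp(F)$. Let $\pi$ swap $n$ with a nominal that occurs in neither $F$ nor $S$, so that $F\pi=F$ and $n\notin\supp(S\pi)$. The induction hypothesis for $S\pi$, followed by \OrR, shows that $\Theta$ forces $F^{S\pi}=(F^S)\pi$. Conclude by Lemma~\ref{lem:forcing}(a).
\end{proof}

\begin{lemma}[Soundness lemma]
\label{lem:soundness}
If all premises of an instance of a rule of \LDINinf are valid, then so is its conclusion.
\end{lemma}
\begin{proof}
For \cut, \wL and \cL this is immediate from the definition of validity. For \Ax it is Lemma~\ref{lem:forcing}(a). For \AndR and \OrR it holds because forcing is closed under these rules. For \muL, the minor premises say that $S$ is good. By Lemma~\ref{lem:induction}, a context that forces $\Gamma,p\ \vec t$ then forces $\Gamma,S\ \vec t$, and hence $C$.

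\case{The rule \impR} Let $\Gamma,A\vdash D$ be valid, and let $\Delta$ force $\Gamma$. Whenever $\Theta\Vdash A$, the context $\Delta,\Theta$ forces $\Gamma,A$ by weakening, and so forces $D$. Thus \impF gives $\Delta\Vdash A\imp D$.

\case{The rules \AndL, \OrL and \impL} Let $\Gamma,A\vdash C$ be the conclusion, where $A$ is the formula introduced, and let $\Gamma,A_i\vdash C$ $(i\in I)$ be the major premises. Fix a context $\Delta$ that forces $\Gamma,A$. By weakening and the validity of the major premises, for every context $\Theta$ and every $i\in I$,
\begin{equation}
\label{eq:premise}
\Delta,\Theta\Vdash A_i\quad\text{implies}\quad\Delta,\Theta\Vdash C.
\end{equation}
We claim that $\Theta\Vdash A$ implies $\Delta,\Theta\Vdash C$. Taking $\Theta=\Delta$ and contracting then gives $\Delta\Vdash C$, as required. The claim is proved by induction on the forcing derivation of $\Theta\vdash A$, which can end in three ways.
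\begin{enumerate}
\item It ends with a left rule. Apply the induction hypothesis to the major premises of that rule, and then the same rule, by (O3).

\item It ends with a right rule. By \eqref{eq:premise} it suffices to show that $\Delta,\Theta$ forces some $A_i$. If $A$ is conjunctive, then $\Theta$ forces every component of $A$. The same is true if $A$ is generic, by (O2) and Lemma~\ref{lem:forcing}(a). If $A$ is disjunctive, then $\Theta$ forces some component, and every component is among the $A_i$. In these three cases we finish by weakening. If $A=D\imp A_1$, then $\Delta\Vdash D$ because the minor premise $\Gamma\vdash D$ is valid. So $\Theta,\Delta\vdash A_1$ is one of the premises of \impF, and $\Delta,\Theta\Vdash A_1$.

\item It ends with \Ax. Then $A$ is an atom, so the rule under consideration is \OrL and the $A_i$ are the components of $A$. The context $\Theta$ consists of a variant $A\pi$, whose components are the $A_i\pi$ by (O2). From $A_i\pi\Vdash A_i$, weakening and \eqref{eq:premise} give $\Delta,A_i\pi\Vdash C$ for every $i$. Now \OrL gives $\Delta,A\pi\Vdash C$.\qedhere
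\end{enumerate}
\end{proof}

\subsection{Cut elimination}

\begin{theorem}[Cut admissibility for \LDINinf; {\cite[Theorem~1]{Gu26}}]
\label{thm:main}
Let $\mc D$ be weakly stratified and $\mc I$ strictly stratified. Then every sequent derivable in \LDINinf has a cut-free derivation.
\end{theorem}
\begin{proof}
A derivable sequent $\Gamma\vdash C$ is valid, by Lemma~\ref{lem:soundness} and induction on its derivation. The context $\Gamma$ forces each of its own members, by Lemma~\ref{lem:forcing}(c) and weakening. Hence $\Gamma\Vdash C$, and Lemma~\ref{lem:forcing}(b) gives a cut-free derivation.
\end{proof}

The roles of the two hypotheses are easy to locate. The inequalities between levels are used only through (O1). That the level of an inductive atom is independent of its arguments matters only in the case \impF of Lemma~\ref{lem:induction}. Without it the logic can be inconsistent \cite{GN25,Gu26}.

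\section{Applications}
\label{sec:applications}

\subsection{Consistency of the ground logic}

\begin{corollary}[Consistency of \LDINinf]
\label{cor:ground}
Under the hypotheses of Theorem~\ref{thm:main}, the sequent $\vdash\bot$ is not derivable in \LDINinf.
\end{corollary}
\begin{proof}
No cut-free derivation ends with $\vdash\bot$. The left rules and \Ax need a nonempty context, and \OrR does not apply because $\bot$ has no components.
\end{proof}

\subsection{Consistency of the finitary logic}

The logic \LDIN of \cite{Gu26} has sequents $\mc X;\Gamma\vdash C$, whose formulas may contain variables from a finite set $\mc X$ of eigenvariables of first-order type. Most of its rules are those of \LDINinf, read with terms over $\mc X$ in place of ground terms. In particular, $\Delta\mc R$ infers $\mc X;\Gamma\vdash H\rho$ from $\mc X;\Gamma\vdash B\rho$. The four exceptions are
\begin{gather*}
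\frac{\mc X,y;\Gamma\vdash D[y\ \vec n/x]}{\mc X;\Gamma\vdash\forall x.D}\ \forall\mc R\qquad
\frac{\mc X,y;\Gamma,D[y\ \vec n/x]\vdash C}{\mc X;\Gamma,\exists x.D\vdash C}\ \exists\mc L\\[1.5ex]
\frac{\vec x;B\ S\ \vec x\vdash S\ \vec x\qquad\mc X;\Gamma,S\ \vec t\vdash C}{\mc X;\Gamma,p\ \vec t\vdash C}\ \muL\qquad
\frac{\{\mc Z;\Gamma\theta,B\rho\vdash C\theta\}}{\mc X;\Gamma,A\vdash C}\ \Delta\mc L.
\end{gather*}
In the first two rules, $y\notin\mc X$ and $\vec n$ lists $\supp(D)$. In \muL, the invariant $S$ contains neither free variables nor nominals. In $\Delta\mc L$, the atom $A$ is defined. This rule has a premise for each clause $H\defn B$ and each pair of substitutions with $H\rho=A\theta$, where $\theta$ has domain $\mc X$ and contains no nominals, $\mc Z$ is the set of variables free in the terms of $\theta$, and $\rho$ substitutes terms over $\mc Z$.

A substitution $\delta$ of ground terms for $\mc X$ is \emph{fresh} for $\mc X;\Gamma\vdash C$ if none of its nominals occurs in $\Gamma$ or $C$. The next lemma is proved in Appendix~\ref{app:grounding}.

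\begin{lemma}[Grounding lemma]
\label{lem:grounding}
If $\mc X;\Gamma\vdash C$ is derivable in \LDIN and $\delta$ is fresh for it, then $\Gamma\delta\vdash C\delta$ is valid.
\end{lemma}

The corresponding lemma of \cite{Gu26} is stated for all $\delta$, but some restriction is needed. Given the clause $\mathit{eq}\ X\ X\defn\top$ and a nominal $n$, an instance of $\Delta\mc L$ without premises derives $x;\mathit{eq}\ x\ n\vdash\bot$, whereas $\mathit{eq}\ n\ n\vdash\bot$ is underivable by Corollary~\ref{cor:ground}. The same example explains why invariants in \LDIN must not contain nominals: with $p\ x\ind\top$, the invariant $\lambda x.(\mathit{eq}\ x\ n\imp\bot)$ would refute the provable atom $p\ n$.

\begin{corollary}[Consistency of \LDIN]
Under the hypotheses of Theorem~\ref{thm:main}, and with invariants free of nominals, no sequent $\mc X;\ \vdash\bot$ is derivable in \LDIN.
\end{corollary}
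\begin{proof}
Otherwise, substituting nominals for $\mc X$, Lemma~\ref{lem:grounding} shows that $\vdash\bot$ is valid. Then the empty context forces $\bot$, which contradicts Lemma~\ref{lem:forcing}(b) and Corollary~\ref{cor:ground}.
\end{proof}

\section{Related and future work}
\label{sec:related}

Theorem~\ref{thm:main} and its corollaries are due to Guermond \cite{Gu26}, and the passage through a ground logic to Tiu \cite{Tiu12}. Our argument keeps two ideas from the tradition they follow. The first is to define a predicate by recursion on levels and inductively within each level, with a special clause for implication. This is how Martin-L\"of \cite{ML71} defined computability, and how McDowell and Miller \cite{MDM00} defined reducibility. The second is to replace $p$ by $S$ along a derivation, as in the unfolding operation of Momigliano and Tiu \cite{MT04}. In those works, and in \cite{Gu26}, the predicate applies to derivations with cuts, so each operation on derivations has to be compatible with reduction. Forcing is a property of sequents, and no such compatibility has to be checked.

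Deducing cut admissibility from soundness in a model made of cut-free provable sequents is the method of Maehara \cite{Ma91} and Okada \cite{Ok02}. Its versions for Kripke models \cite{Co93,HL09} are close to normalization by evaluation \cite{BS91}. Parts (b) and (c) of Lemma~\ref{lem:forcing} are the usual central lemma of that method, and \impF is Kripke's clause for implication. Closure under the left rules plays the part that covers play in the treatment of sums in \cite{ADHS01}. A rule whose premises are indexed by provability at a lower level is in the spirit of Buchholz's $\Omega$-rule \cite{Bu81}. Terui \cite{Te18} connects that rule with the algebraic method, and obtains partial cut elimination for parameter-free second-order logics without reducibility candidates. The division of formulas into conjunctive and disjunctive ones is customary in infinitary proof theory \cite{Ta68}.

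Semantic proofs are known for several other calculi with induction rules. De, Jafarrahmani and Saurin \cite{DJS22} and Suzuki, Grellois and Sano \cite{SGS26} treat propositional multiplicative-additive linear logic with least and greatest fixed points, using phase semantics and reducibility candidates. We need no candidates, since an inductive atom forces itself by \Ax. The cost of this is the case \Ax of Lemma~\ref{lem:induction}. For classical logic, Brotherston and Simpson \cite{BS11} and Van den Eede and Denecker \cite{VD26} obtain cut elimination for positive inductive definitions from cut-free completeness for Henkin models. These results concern different calculi and do not cover \LDINinf.

We have not treated cut elimination for the finitary logic \LDIN, nor the addition of co-induction and nominal abstraction. These are raised as open directions in \cite{Gu26}, and it would be interesting to know whether forcing helps with them.

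\begin{thebibliography}{99}
\small

\bibitem{ADHS01} T.~Altenkirch, P.~Dybjer, M.~Hofmann, and P.~Scott. Normalization by evaluation for typed lambda calculus with coproducts. In \emph{LICS}, 2001.

\bibitem{BS91} U.~Berger and H.~Schwichtenberg. An inverse of the evaluation functional for typed $\lambda$-calculus. In \emph{LICS}, 1991.

\bibitem{BS11} J.~Brotherston and A.~Simpson. Sequent calculi for induction and infinite descent. \emph{Journal of Logic and Computation}, 21(6), 2011.

\bibitem{Bu81} W.~Buchholz. The $\Omega_{\mu+1}$-rule. In \emph{Iterated Inductive Definitions and Subsystems of Analysis}, Lecture Notes in Mathematics 897. Springer, 1981.

\bibitem{Co93} C.~Coquand. From semantics to rules: a machine assisted analysis. In \emph{CSL}, 1993.

\bibitem{DJS22} A.~De, F.~Jafarrahmani, and A.~Saurin. Phase semantics for linear logic with least and greatest fixed points. In \emph{FSTTCS}, 2022.

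\bibitem{GMN11} A.~Gacek, D.~Miller, and G.~Nadathur. Nominal abstraction. \emph{Information and Computation}, 209(1), 2011.

\bibitem{Gu26} N.~Guermond. Towards weak stratification for logics of definitions. arXiv:2602.03072, 2026.

\bibitem{GN25} N.~Guermond and G.~Nadathur. Ground stratification for a logic of definitions with induction. arXiv:2510.12297, 2025.

\bibitem{HL09} H.~Herbelin and G.~Lee. Forcing-based cut-elimination for Gentzen-style intuitionistic sequent calculus. In \emph{WoLLIC}, 2009.

\bibitem{Ma91} S.~Maehara. Lattice-valued representation of the cut-elimination theorem. \emph{Tsukuba Journal of Mathematics}, 15, 1991.

\bibitem{ML71} P.~Martin-L\"of. Hauptsatz for the intuitionistic theory of iterated inductive definitions. In \emph{Proceedings of the Second Scandinavian Logic Symposium}. North-Holland, 1971.

\bibitem{MDM00} R.~McDowell and D.~Miller. Cut-elimination for a logic with definitions and induction. \emph{Theoretical Computer Science}, 232, 2000.

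\bibitem{MT05} D.~Miller and A.~Tiu. A proof theory for generic judgments. \emph{ACM Transactions on Computational Logic}, 6(4), 2005.

\bibitem{MT04} A.~Momigliano and A.~Tiu. Induction and co-induction in sequent calculus. In \emph{TYPES 2003}. Springer, 2004.

\bibitem{Ok02} M.~Okada. A uniform semantic proof for cut-elimination and completeness of various first and higher order logics. \emph{Theoretical Computer Science}, 281, 2002.

\bibitem{SGS26} J.~Suzuki, C.~Grellois, and K.~Sano. Phase semantic cut-elimination for intuitionistic linear logic with least and greatest fixed points. arXiv:2607.20187, 2026.

\bibitem{Ta68} W.~W. Tait. Normal derivability in classical logic. In \emph{The Syntax and Semantics of Infinitary Languages}, Lecture Notes in Mathematics 72. Springer, 1968.

\bibitem{Te18} K.~Terui. MacNeille completion and Buchholz' Omega rule for parameter-free second order logics. arXiv:1804.11066, 2018.

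\bibitem{Tiu12} A.~Tiu. Stratification in logics of definitions. In \emph{IJCAR}, 2012.

\bibitem{VD26} R.~Van den Eede and M.~Denecker. A sequent calculus for non-monotone inductive definitions. arXiv:2604.19382, 2026.

\end{thebibliography}

\appendix
\section{Proof of the grounding lemma}
\label{app:grounding}

This appendix is needed only for the consistency of the finitary logic.

\begin{proof}[Proof of Lemma~\ref{lem:grounding}]
Suppose that $\delta$ and $\delta\pi$ are both fresh for a sequent. Then some permutation agrees with $\pi$ on $\supp(\delta)$ and fixes the nominals of the sequent. The two instances of the sequent are therefore variants, and one is valid if the other is. So we may always assume that $\delta$ also avoids any given finite set of nominals.

We argue by induction on the derivation. In each case we show that $\Gamma\delta\vdash C\delta$ follows from valid sequents by a rule of \LDINinf, which suffices by Lemma~\ref{lem:soundness}.

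\case{The rules common to both logics} We may assume that $\delta$ avoids the nominals of the finitely many premises, the nominal chosen in a $\nabla$ rule, and the nominals moved by the permutation in \Ax. Then $\delta$ is fresh for the premises, and it maps the inference to an instance of the corresponding ground rule.

\case{The rule \muL} The premise $\vec x;B\ S\ \vec x\vdash S\ \vec x$ contains no nominals, so all of its ground instances are valid by the induction hypothesis. The substitution $\delta$ is fresh for the other premise, whose instance is therefore valid too. Apply the ground rule \muL.

\case{The rules $\forall\mc R$ and $\exists\mc L$} Let $t$ be a ground term of the type of $x$. Choose a permutation $\pi$ that fixes $\vec n$ and $\supp(\delta)$ pointwise, and sends all other nominals of $t$ to nominals not occurring in the conclusion. Extend $\delta$ by mapping $y$ to $\lambda\vec n.(t\pi)$, the result of abstracting the nominals $\vec n$ in $t\pi$. The extension is fresh for the premise. It maps $D[y\ \vec n/x]$ to $(D\delta)[t\pi/x]$, which is the variant $((D\delta)[t/x])\pi$. By the induction hypothesis, the premise of the ground rule that corresponds to $t$ is valid.

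\case{The rule $\Delta\mc L$} Let the conclusion be $\mc X;\Gamma',A\vdash C$, and let $B\rho$ be a component of $A\delta$, where $H\defn B$ is in $\mc D$ and $H\rho=A\delta$. Let $\vec m$ list $\supp(\delta)$. Replace $\vec m$ by new variables $\vec z$ in $\delta$ and in $\rho$, and call the results $\theta$ and $\rho'$. Then $\theta$ contains no nominals, and $H\rho'=A\theta$ because none of $\vec m$ occurs in $H$ or $A$. So $\vec z;\Gamma'\theta,B\rho'\vdash C\theta$ is a premise of the inference. The substitution $[\vec m/\vec z]$ is fresh for it, so $\Gamma'\delta,B\rho\vdash C\delta$ is valid by the induction hypothesis. This holds for every component of $A\delta$, and we apply \OrL.
\end{proof}

\end{document}
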